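\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,tikz}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\An}{\mathrm{An}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Which Causal Lies Can Be Proved?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
True data, suitably chosen, can appear to prove a false causal claim. We determine exactly when. The claim that $x$ causes $y$ can be established if and only if the complete data establish it, or some variable is independent of $x$ given some controls and becomes dependent on $x$ when $y$ joins the controls. This holds for every true causal graph. The same condition is exact for a receiver who demands a perfect fit (if the sender can pick a subsample), for one who compares the proposed model with all models that explain as much (if the sender can only omit variables), and for one who picks the sparsest model (if the sender can measure a variable repeatedly). Combining these tools achieves nothing more. Although the condition ranges over exponentially many sets of controls, it can be decided in polynomial time.

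\medskip
\noindent\textbf{JEL-codes}: D83

\medskip
\noindent\textbf{Keywords}: causal persuasion, selective disclosure, omitted variables, sample selection, directed acyclic graphs
\end{abstract}

\section{Introduction}

A school wants applicants to believe that its degree raises pay. A firm wants a regulator to believe that its product improves health. Neither has to falsify a number. Each can decide which variables to report, which group of people to study, and how many measurements to take. A careful listener may then find that every good explanation of the reported data contains the desired causal link, although the world does not. Which false claims can be established in this way? Which are out of reach, however the evidence is arranged?

Burkovskaya and Starkov (2026), henceforth BS, introduce a model in which these questions can be posed. Their sender knows the true causal graph and discloses some of its variables. Their sophisticated receiver accepts that $x$ causes $y$ if this holds in all models consistent with the disclosed data. BS prove that she can never be led to reverse a true causal relation. They also show that a spurious correlation can be passed off as causal if $y$ has an \emph{obvious cause}, one that is uncorrelated with $x$. Between these two results, their examples show that persuasion may be easy, arbitrarily costly, or impossible.

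We find the exact boundary. Call $z$ a \emph{lever} if, for some set $S$ of controls,
\[
(x\perp z\mid S)\qquad\text{and}\qquad (x\not\perp z\mid S\cup\{y\}).
\]
Our main result, Theorem~\ref{thm:main}, says that a claim that the complete data do not establish can be established if and only if a lever exists. The hard direction is necessity. A persuasive argument can involve any number of variables, a long chain of alleged mediators, and many rounds of inference about the directions of links. It need not display a lever at all. We show that, unless the complete data already support its conclusion, the world must contain one.

The boundary is the same for quite different receivers. Besides the sophisticated receiver, we consider a \emph{pragmatic} one, who tolerates an imperfect fit but checks the claim against every model that explains as much as the sender's, and a \emph{fit-based} one, who uses the sparsest models that fit. Given a lever, the sender persuades the first by choosing a subsample, the second by omission alone, and the third by measuring one variable several times. Without a lever, none of them can be deceived, even by all these tools together. In particular, any lie that can be proved at all can be proved on a subsample with a single variable besides $x$ and $y$.

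Theorem~\ref{thm:test} makes the condition operational. It replaces the search over sets of controls with one connectivity check for each collider of the true graph. Theorem~\ref{thm:robust} determines when omission alone can produce a false link that survives every choice of disclosed controls.

Section~\ref{sec:lit} reviews the literature and Section~\ref{sec:example} gives an example. Section~\ref{sec:model} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:apps} applies them. Section~\ref{sec:disc} explains what they do not cover. The proofs are in Appendix~\ref{sec:proofs}.

\section{Related Literature}\label{sec:lit}

\paragraph{Causal and model persuasion.}
Spiegler (2016) studies agents who read data through a subjective causal graph, and Eliaz, Spiegler and Weiss (2021) bound the false correlation such a graph can generate. Schwartzstein and Sunderam (2021) study receivers who select models by fit. Di Tillio, Ottaviani and S{\o}rensen (2021) study strategically selected samples. The framework and the question of this paper come from BS. Our necessary condition applies to their model as it stands and strengthens their Theorem~1. Our sufficient conditions extend the obvious-cause argument in their Proposition~2.

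\paragraph{Causal discovery with hidden variables.}
The pattern that defines a lever is a V-structure. It is well known to imply that $y$ does not cause $x$, and not to imply that $x$ causes $y$ (Spirtes, Meek and Richardson, 1995; Mani, Spirtes and Cooper, 2006; Claassen and Heskes, 2011). Chickering and Meek (2002) show that greedy equivalence search returns an inclusion-optimal graph in large samples, even with hidden and selection variables. Ramsey, Andrews and Spirtes (2025) study how to correct such graphs, and Ghosh, Renooij and Kononova (2026) study the errors that confounding causes in Bayesian discovery. Faller et al.\ (2024) observe that different subsets of variables can yield conflicting graphs. We ask which errors can arise over \emph{all} choices of observed variables and subsamples, and we know of no earlier characterization of them. The search for controls resembles the search for a set that makes a given variable a conditional instrument, which is NP-hard (van der Zander, Textor and Li\'skiewicz, 2015). Our test exploits the freedom to choose the lever.

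\paragraph{Tools.}
We use the graph that an ordering of the variables induces (see Raskutti and Uhler, 2018), its connection with vertex elimination (see Squires, Amaniampong and Uhler, 2020), and reversals of covered links (Chickering, 1995, 2002). Lemma~\ref{lem:sort} combines these ideas and plays the role that the loyal equivalent graphs of Zhang and Spirtes (2005) play in BS. We prove it for completeness and claim no priority for it.

\section{Illustrative example}\label{sec:example}

We adapt the MBA example of BS. A school wants to show that education $e$ raises earnings $w$. The claim is false in each world of Figure~\ref{fig:worlds}. In each, $e$ and $w$ are correlated, $w$ does not cause $e$, and $w$ has no obvious cause given $e$. The results of BS therefore leave all three cases open.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
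\begin{scope}
\node[v] (a) at (1.2,2.4) {$a$}; \node[v] (e) at (0,1.2) {$e$};
\node[v] (s) at (1.2,1.2) {$s$}; \node[v] (t) at (2.4,1.2) {$t$};
\node[v] (w) at (1.8,0) {$w$};
\foreach \i/\j in {a/e,a/s,a/t,s/w,t/w} \draw[->] (\i)--(\j);
\node at (1.2,-0.8) {(a)};
\end{scope}
\begin{scope}[xshift=4.6cm]
\node[v] (a) at (1.2,2.4) {$a$}; \node[v] (e) at (0,1.2) {$e$};
\node[v] (s) at (1.2,1.2) {$s$}; \node[v] (t) at (2.4,1.2) {$t$};
\node[v] (w) at (1.8,0) {$w$}; \node[v] (c) at (0.6,0) {$c$};
\foreach \i/\j in {a/e,a/s,a/t,s/w,t/w,e/c,s/c} \draw[->] (\i)--(\j);
\node at (1.2,-0.8) {(b)};
\end{scope}
\begin{scope}[xshift=9.2cm]
\node[v] (g) at (0,2.4) {$g$}; \node[v] (t) at (2.4,2.4) {$t$};
\node[v] (a) at (1.2,1.2) {$a$}; \node[v] (e) at (0,0) {$e$};
\node[v] (w) at (2.4,0) {$w$};
\foreach \i/\j in {g/e,g/t,t/w,a/e,a/w} \draw[->] (\i)--(\j);
\node at (1.2,-0.8) {(c)};
\end{scope}
\end{tikzpicture}
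\caption{Three worlds in which education does not affect earnings.}\label{fig:worlds}
\end{figure}

In world (a), ability $a$ drives education, social skills $s$ and tenure $t$, and the last two determine earnings. There is no lever. Our results imply that no choice of variables, subsample or measurements will serve the school.

World (b) adds membership $c$ in a business club, which depends on education and social skills. The club affects nothing. Yet among members of equal ability, education is correlated with earnings and independent of tenure. If the school reports $e$, $t$ and $w$ for this group, the only consistent model is $e\to w\leftarrow t$. Tenure has become a lever, with controls $\{a,c\}$.

In world (c), age $g$ affects education and tenure, while ability affects education and earnings. Tenure is a lever with control $g$, so data from one age group appear to prove that education raises earnings. Data on $g$, $e$ and $w$ for workers of equal tenure appear to prove the reverse.

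\section{Model}\label{sec:model}

\subsection{Setup}

\paragraph{The world.}
We follow the notation of BS. A \emph{model} is a directed acyclic graph (DAG). We write $a\Rightarrow_M b$ if model $M$ has a directed path from $a$ to $b$. A \emph{collider} is a triple $p\to v\leftarrow q$ with $p,q$ nonadjacent, and $v$ is its center. The true model $M_t$ has a finite set of variables $\Omega_t$. Their distribution $P$ factorizes according to $M_t$ and is faithful to it, so $(a\perp b\mid S)$ holds exactly when $S$ d-separates $a$ and $b$ in $M_t$. We write $\An(A)$ for the set consisting of $A$ and its true ancestors. The sender wants the receiver to accept \emph{the claim} $x\Rightarrow y$, for two given variables $x\ne y$.

\paragraph{Evidence.}
The sender has up to three tools.
\begin{itemize}[noitemsep]
\item \emph{Omission}: he discloses only a set $\Omega$ of variables, with $x,y\in\Omega$. This is the tool studied by BS.
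\item \emph{Subsampling}: he holds fixed a set $Z$ of variables disjoint from $\Omega$. The receiver then sees $a$ and $b$ as independent given $S$ exactly when $(a\perp b\mid S\cup Z)$. For Gaussian data, every fixed value of $Z$ has this effect.
\item \emph{Re-measurement}: before choosing $\Omega$ and $Z$, he adds finitely many noisy readings of variables in $\Omega_t$. A reading is a new variable with one parent and no children. The enlarged world is again assumed faithful.
\end{itemize}
As in BS, the receiver considers only models on $\Omega$ and does not reason about what was withheld.

\paragraph{Fit.}
A model $M$ on $\Omega$ \emph{explains} the statement ``$a$ and $b$ are independent given $S$'' if $S$ d-separates $a$ and $b$ in $M$. It is \emph{Markov} if all statements it explains hold in the evidence. It is \emph{consistent} if, in addition, it explains all that hold. We write $\cM(\Omega_t)$ for the set of models consistent with the complete data. Two models are \emph{equivalent} if they explain the same statements. This is the case exactly when they have the same adjacencies and colliders (Verma and Pearl, 1990).

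A \emph{rival} of a Markov model $M$ is a Markov model that explains everything $M$ explains. Thus $M$ is one of its own rivals. We call $M$ \emph{parsimonious} if all its rivals are equivalent to it; Chickering and Meek (2002) call such models inclusion optimal. Consistent models may fail to exist, but every Markov model has a parsimonious rival.

\subsection{Receivers}

We consider three acceptance rules.
\begin{itemize}[noitemsep]
\item The \emph{sophisticated} receiver of BS is persuaded if a consistent model exists and the claim holds in all consistent models.
\item The \emph{pragmatic} receiver is persuaded if the sender proposes a Markov model and the claim holds in all its rivals.
\item The \emph{fit-based} receiver is persuaded if the claim holds in all Markov models with the fewest links. With Gaussian data, these are the models that the Bayesian information criterion selects in large samples (Haughton, 1988).
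\end{itemize}
To prove impossibility for all three at once, we use a weaker requirement.

\begin{definition}[Support]
The evidence \emph{supports} the claim if, for some parsimonious model $M$, the claim holds in every model equivalent to $M$.
\end{definition}

Evidence that persuades any of the three receivers supports the claim. For the first, a consistent model is parsimonious. For the second, take a parsimonious rival of the proposal. For the third, let $M$ be Markov with the fewest links. A rival has no adjacency that $M$ lacks, so it has the same adjacencies. It also has the same colliders: a triple $p-v-q$ with $p,q$ nonadjacent is a collider exactly when $v$ is absent from a given set that d-separates $p$ and $q$. Hence $M$ is parsimonious.

If a consistent model exists, it is a rival of every Markov model. The parsimonious models are then the consistent ones, and the three receivers can be persuaded of the same claims. They differ only on evidence that no model fits exactly, which the sophisticated receiver dismisses.

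\section{The limits of causal persuasion}\label{sec:results}

\subsection{Levers}

If the claim holds in every model in $\cM(\Omega_t)$, full disclosure persuades all three receivers. The following notion settles every other case.

\begin{definition}[Lever]
A variable $z\in\Omega_t\setminus\{x,y\}$ is a \emph{lever} for $(x,y)$, with \emph{controls} $S\subseteq\Omega_t\setminus\{x,y,z\}$, if $(x\perp z\mid S)$ and $(x\not\perp z\mid S\cup\{y\})$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $x\not\Rightarrow_M y$ for some $M\in\cM(\Omega_t)$, as is the case whenever the claim is false. The following are equivalent.
\begin{enumerate}[label=(\alph*),noitemsep]
\item There is a lever for $(x,y)$.
\item The sophisticated receiver can be persuaded by omission and subsampling.
\item The pragmatic receiver can be persuaded by omission alone.
\item The fit-based receiver can be persuaded by omission and re-measurement.
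\item Some evidence obtained by combining the three tools supports the claim.
\end{enumerate}
In (b)--(d), the receiver can be made to accept a direct link $x\to y$. In (b), it suffices to disclose three variables.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:suff} and~\ref{app:nec}.
\end{proof}

The substance of the theorem is that (e) implies (a). We start from a parsimonious model in which the claim holds and try to move the true causes of $y$ ahead of $x$, one step at a time, without leaving the equivalence class. If this succeeded, the claim would fail in an equivalent model. So some step is blocked. We show that a blocked step exposes two true causes of $y$ that can be separated from each other, and we turn one of them into a lever. This lever may be a variable that the sender never disclosed.

\subsection{Finding a lever}

A set $E\subseteq\Omega_t$ is \emph{ancestral} if $\An(E)=E$. Its \emph{moral graph} $G(E)$ is the undirected graph on $E$ that joins two variables if they are adjacent in $M_t$ or have a common child in $E$. For nonadjacent variables $p,q$, define:
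\begin{itemize}[noitemsep]
\item $E_{pq}$, the ancestral set that remains after deleting the common children of $p$ and $q$ and all their descendants;
\item $W_{pq}$, the set of common neighbors of $p$ and $q$ in $G(\An(x,p,q))$.
\end{itemize}

\begin{theorem}\label{thm:test}
A lever for $(x,y)$ exists if and only if $M_t$ has a collider $p\to v\leftarrow q$ with $v\in\An(y)$ such that $G(E_{pq})$ contains a path from $x$ to $\{p,q\}$ with no vertex in $W_{pq}$. In that case $p$ or $q$ is a lever. If $M_t$ has $n$ variables and $\ell$ links, the condition can be decided in time $O(n^2(n+\ell))$, and a lever with its controls can be found in polynomial time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:channels}.
\end{proof}

A path may consist of a single vertex. In Figure~\ref{fig:worlds}(a), the only collider is $s\to w\leftarrow t$, and $W_{st}=\{a\}$ cuts $e$ off from $s$ and $t$. In Figure~\ref{fig:worlds}(b), the club adds the edge $e-s$ to the moral graph, and this edge bypasses $a$.

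\subsection{Links that survive all controls}

A receiver can accept a link and still predict no net effect, since other paths in her model may offset it. This cannot happen with Gaussian data if $x$ and $y$ are dependent given every subset of $\Omega\setminus\{x,y\}$. Her estimate of the effect is the coefficient on $x$ in a regression of $y$ on $x$ and its parents in her model, and this coefficient is then nonzero. Call such a disclosure \emph{robust}.

\begin{theorem}\label{thm:robust}
Suppose the claim is false and the sender can only omit variables. A robust disclosure that supports the claim exists if and only if there is a lever that lies, together with its controls, in $\An(x,y)$. In that case some robust disclosure persuades the pragmatic receiver.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

This condition is tested by applying Theorem~\ref{thm:test} to the subgraph of $M_t$ on $\An(x,y)$. It holds in Figure~\ref{fig:worlds}(c) and fails in Figure~\ref{fig:worlds}(b).

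\section{Applications}\label{sec:apps}

\subsection{Claims that cannot be faked}

\begin{corollary}\label{cor:immune}
Suppose the claim is false and every collider center in $\An(y)$ also lies in $\An(x)$. Then no evidence supports the claim.
\end{corollary}
\begin{proof}
For each collider in Theorem~\ref{thm:test} we have $x\notin E_{pq}$, so there is no lever.
\end{proof}

If $y$ causes $x$, then $\An(y)\subseteq\An(x)$. So the no-reversal theorem of BS is a special case, and it extends to all three receivers and all three tools.

\subsection{Sparse worlds}

When the true graph has no short cycles, little is needed for a lever. The variables $x$ and $y$ need not even be correlated.

\begin{corollary}
Suppose $M_t$, with directions ignored, has no cycle of length six or less. Then a lever exists if and only if some $v\in\An(y)$ has at least two parents, one of which is joined to $x$ by a path, in any directions, that avoids $v$ and its descendants.
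\end{corollary}
\begin{proof}
Two parents $p,q$ of $v$ are nonadjacent and have no other common child. If $x\in E_{pq}$, a member of $W_{pq}$ would give a path of length at most four from $p$ to $q$ that avoids $v$, and hence a cycle of length at most six. So $W_{pq}=\emptyset$. Moralizing does not change connected components, and Theorem~\ref{thm:test} applies.
\end{proof}

\subsection{Opposing senders}

\begin{corollary}
The claims $x\Rightarrow y$ and $y\Rightarrow x$ are each supported by some evidence if and only if there are levers for both $(x,y)$ and $(y,x)$. Both claims are then false.
\end{corollary}
\begin{proof}
If one claim is true, the other has neither a lever nor supporting evidence, by Corollary~\ref{cor:immune} and its proof. If both are false, apply Theorem~\ref{thm:main} to each.
\end{proof}

Thus a receiver who is shown persuasive evidence for each direction should believe neither. Figure~\ref{fig:worlds}(c) is an example.

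\section{Discussion}\label{sec:disc}

\paragraph{Omission alone.}
If the sender can only omit variables, a lever is necessary to deceive any of the three receivers, but it is sufficient only for the pragmatic one. Consider Figure~\ref{fig:worlds}(c). Disclosing at most one variable besides $e$ and $w$ shows no independence. Disclosing $a$ with at least one of $g,t$ yields a consistent model in which $e$ has no children. The remaining disclosure $\{e,w,g,t\}$ shows exactly $(e\perp t\mid g)$ and $(w\perp g\mid t)$. No Markov model explains both, and the sparsest ones include one in which $e$ has no children. So the additional tools in parts (b) and (d) of Theorem~\ref{thm:main} cannot be dropped. We do not characterize what omission alone achieves against these two receivers.

\paragraph{Costs and prior knowledge.}
Our results concern feasibility. The sets of controls we construct need not be the smallest possible. If some variables are already known and cannot be withheld, our necessary conditions still apply, but our constructions may be unavailable.

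\paragraph{Perfect data.}
Like BS, we assume that independence is observed without error and that the world is faithful. A sender who exploits sampling noise may achieve more.

\section{Conclusion}

A sender can establish a causal claim in two circumstances: the complete data establish it, or the world contains a lever. Against the receivers studied here, more elaborate arguments add nothing to what he can achieve with these two. Whether a given claim can be faked is therefore a property of the true graph, and anyone who knows that graph can check it quickly.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Technical graph terminology}

A vertex is \emph{simplicial} if its neighbors are pairwise adjacent. A vertex \emph{touches} a vertex or a set if it equals, belongs to, or is adjacent to it. A \emph{sink} of an ancestral set $E$ is a member with no child in $E$. Its neighbors in $G(E)$ are its parents, so it is simplicial. We use three published facts.

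\begin{description}[noitemsep]
\item[(M)] $S$ d-separates sets $A$ and $B$ in a DAG if and only if it separates them in the moral graph of $A\cup B\cup S$ and their ancestors (Lauritzen et al., 1990).
\item[(C)] A link $w\to v$ is \emph{covered} if the parents of $v$ are $w$ and the parents of $w$. Reversing it gives an equivalent DAG (Chickering, 1995).
\item[(D)] In a chordal graph, every minimal set separating two vertices is a clique. If $Q$ is a clique, each component left after deleting $Q$ contains a simplicial vertex of the whole graph (Dirac, 1961).
\end{description}
Call an ordering of a graph \emph{perfect} if the earlier neighbors of each vertex are pairwise adjacent. A graph with a perfect ordering is chordal. By (D), a chordal graph has a perfect ordering that begins with any given clique.

Let $E$ be ancestral with $y\notin E$. An \emph{exit} of $E$ is a member that has a child in $\An(y)\setminus E$. It has a directed path to $y$ whose other vertices lie outside $E$. It is also an exit of every smaller ancestral set containing it. We record two observations.

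\begin{description}[noitemsep]
\item[(X)] Let $F$ be ancestral with $E\subseteq F\subseteq E\cup\An(y)$. If an edge of $G(F)$ is not in $G(E)$, each of its endpoints in $E$ is a parent of a variable in $F\setminus E$, and so is an exit of $E$. Hence a path of $G(F)$ from $E$ to $F\setminus E$ has an initial segment in $G(E)$ that ends at an exit.
\item[(W)] Let $x\in E\setminus\An(y)$, and let $p,q$ be distinct exits that are nonadjacent in $G(E)$. Then $x\notin W_{pq}$. Indeed, $x$ is a sink of $\An(x,p,q)$, so it is simplicial in the moral graph of that set.
\end{description}

\subsection{Proof of Theorem~\ref{thm:test}}\label{app:channels}

\begin{definition}[Channel]
A \emph{channel} $(E,\pi,p,q)$ consists of an ancestral set $E$ with $x\in E$ and $y\notin E$, two exits $p,q$ of $E$, and a path $\pi$ in $G(E)$ from $x$ to $p$, no vertex of which touches $q$ in $G(E)$. By taking shortcuts, we always assume that $\pi$ has no chord.
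\end{definition}

\begin{lemma}\label{lem:channel}
Let $(E,\pi,p,q)$ be a channel and $S=E\setminus(\pi\cup\{q\})$. Then $E\subseteq\An(S\cup\{x,y\})$. Conditional on $S$, the only independence among $x,y,q$ is that of $x$ and $q$, with $y$ not conditioned on. In particular, $q$ is a lever with controls $S$.
\end{lemma}
\begin{proof}
All neighbors of $q$ in $G(E)$ lie in $S$, so $(x\perp q\mid S)$ by (M).

A simplicial vertex cannot be interior to a chordless path. So every sink of $E$ lies in $S\cup\{x,p,q\}$. Since $p,q\in\An(y)$, the inclusion follows.

Take directed paths from $p$ and from $q$ to $y$ that leave $E$ at once. The second shows that $q$ and $y$ are dependent given $S$, with or without $x$. By (M) and the inclusion, $\pi$ followed by the first shows that $x$ and $y$ are dependent given $S$, with or without $q$. Where the two directed paths first meet, their preceding vertices have a common child. So the moral graph has a path from $p$ to $q$ with interior in $\An(y)\setminus(E\cup\{y\})$, which we call the \emph{bridge}. Following $\pi$ and the bridge gives $(x\not\perp q\mid S\cup\{y\})$.
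\end{proof}

The path of a channel must avoid all neighbors of $q$, and these depend on $E$. The next lemma shows that avoiding the fixed set $W_{pq}$ is enough, provided that $p$ and $q$ may trade places.

\begin{lemma}\label{lem:repair}
Let $E$ be ancestral with $x\in E$ and $y\notin E$. Let $p,q$ be distinct exits, nonadjacent in $G(E)$. If $G(E)$ has a path from $x$ to $\{p,q\}$ that avoids $W_{pq}$, then there is a channel whose ancestral set lies in $E$ and whose exits are $p$ and $q$, in some order.
\end{lemma}
\begin{proof}
Let $E_1=\An(x,p,q)$. Delete sinks of $E$ outside $E_1$, one at a time, for as long as this can be done with such a path remaining. The hypotheses continue to hold. There are two cases.

\emph{Case 1: all children of $p$ and $q$ in $E$ lie in $E_1$.} Then $p$ and $q$ each have the same neighbors in $G(E)$ as in $G(E_1)$. Follow the path to its first vertex that touches $p$ or $q$. This vertex is not in $W_{pq}$, so it touches only one of them. Ending the path at that one gives a channel.

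\emph{Case 2: some child of $p$ or $q$ lies in $E\setminus E_1$.} Order $E$ topologically with $E_1$ first, and let $c\notin E_1$ be the last child of $p$ or $q$. Say $c$ is a child of $p$. It is not a child of $q$, since $p,q$ are nonadjacent in $G(E)$. Take a directed path from $c$ to a sink $k$ of $E$. Its vertices lie outside $E_1$, so none is $q$ or a parent of $q$. By the choice of $c$, none is a child of $q$ or shares a child in $E$ with $q$. So none touches $q$.

Let $C$ be the component of $x$ in $G(E\setminus\{k\})$ after removing $W_{pq}$. Since $k$ could not be deleted, $C$ contains neither $p$ nor $q$. Hence no vertex of $C$ touches $q$ in $G(E\setminus\{k\})$. The same is true in $G(E)$, as $k$ is not a child of $q$. The path from $x$ to $\{p,q\}$ must leave $C$ by an edge that is absent from $G(E\setminus\{k\})$, so $C$ contains a parent of $k$. Go from $x$ through $C$ to $k$, back along the directed path to $c$, and on to $p$. This walk never touches $q$, so it yields a channel.
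\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Suppose the graphical condition holds. Then $y\notin E_{pq}$, and $p,q$ are exits of $E_{pq}$ that are nonadjacent in its moral graph. Lemmas~\ref{lem:repair} and~\ref{lem:channel} show that $p$ or $q$ is a lever.

Conversely, let $z$ be a lever with controls $S$. Start from $\An(\{x,z\}\cup S)$ and add the remaining variables of $\An(y)$ in topological order. By (M), $S$ separates $x$ from $z$ in the first moral graph but not in the last. Let $v\in\An(y)$ be the variable whose addition first connects them, and let $E$ be the set just before. In $G(E)$ with $S$ removed, $v$ has a parent $p$ in the component of $x$ and a parent $q$ in the component of $z$. Thus $p,q$ are nonadjacent in $G(E)$, so $p\to v\leftarrow q$ is a collider and $E\subseteq E_{pq}$. A path from $x$ to $p$ within their component contains no neighbor of $q$ in $G(E)$, and so avoids $W_{pq}$.

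For each of the $O(n^2)$ pairs $p,q$, the sets $E_{pq}$ and $W_{pq}$ can be computed in time $O(n+\ell)$. So can connectivity in the moral graph, by treating each variable and its parents as one hyperedge. The construction in Lemma~\ref{lem:repair} needs $O(n^2)$ further connectivity checks.
\end{proof}

The proof also shows that \emph{a lever exists if and only if a channel exists}.

\subsection{Ordering the disclosed variables}\label{app:order}

Fix evidence $(\Omega,Z)$, counting any readings as part of the true model. Variables outside $\Omega\cup Z$ are \emph{hidden}. An ancestral set $E_0\supseteq Z$ is a \emph{base} if, for all distinct $a,b\in\Omega$ and all $S\subseteq\Omega\setminus\{a,b\}$,
\[
(a\perp b\mid S\cup Z)\iff S\cup Z\text{ separates $a$ and $b$ in }G\bigl(\An(\{a,b\}\cup S)\cup E_0\bigr).
\]
By (M), $\An(Z)$ is a base. Fix a base $E_0$, and let $U=\Omega\cap E_0$.

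For $A\subseteq\Omega$, let $\overline A=\An(A)\cup E_0$. For distinct $a,b\in A$, write $a\sim_A b$ if $G(\overline A)$ has a path between them with interior outside $A\cup Z$. This says that they are dependent in the evidence given the rest of $A$. Let $N_A(v)=\{a: a\sim_A v\}$. We abbreviate $A\setminus\{v\}$ as $A-v$, and call $v$ \emph{terminal} in $A$ if $v\notin\overline{A-v}$.

\begin{lemma}\label{lem:elim}
Let $v\in A$, and let $a,b\in A-v$ be distinct.
\begin{enumerate}[label=(\roman*),nosep]
\item If $v$ is terminal in $A$ and $a,b\in N_A(v)$, then $a\sim_A b$.
\item If $a\sim_{A-v}b$, then $a\sim_A b$ or $a,b\in N_A(v)$. The converse holds if $v$ is not terminal.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), $v$ is a sink of $\overline A$ and hence simplicial. Join the two paths at $v$ and bypass $v$. For (ii), a path witnessing $a\sim_{A-v}b$ either avoids $v$ or splits at $v$. If $v$ is not terminal, then $\overline{A-v}=\overline A$ and the argument reverses.
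\end{proof}

Given an ordering $\sigma$ of $\Omega$, let $A_v$ consist of $v$ and the variables before it. Let $M_\sigma$ be the model in which $v$ has parents $N_{A_v}(v)$. These parents and $Z$ separate $v$ from the rest of $A_v$ in $G(\overline{A_v})$. So the distribution of $\Omega$ given $Z$ factorizes according to $M_\sigma$, and $M_\sigma$ is Markov.

Let $H$ be any Markov model for which $\sigma$ is a topological order. If $a$ precedes $v$ and is not its parent in $H$, then the rest of $A_v$ d-separates them in $H$, so $a\notin N_{A_v}(v)$. Thus $M_\sigma$ is a subgraph of $H$, and therefore a rival of $H$. It follows that
\begin{equation}\label{eq:order}
H\text{ parsimonious, }\ \sigma\text{ a topological order of }H\quad\Longrightarrow\quad H=M_\sigma .
\end{equation}

Call $\sigma$ \emph{sorted} if $U$ comes first and every $v\notin U$ is terminal in $A_v$. When $E_0=\emptyset$, this means that true causes precede their effects.

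\begin{lemma}\label{lem:sort}
Every equivalence class $\cH$ of parsimonious models contains $M_\sigma$ for some sorted $\sigma$.
\end{lemma}
\begin{proof}
By \eqref{eq:order}, $M_\sigma\in\cH$ for some $\sigma$. We run insertion sort. Suppose the variables before $v$ are sorted. While $v$ is not terminal in $A=A_v$ and directly follows some $w\notin U$, exchange $w$ and $v$.

Here $w$ is terminal in $A-v$. Also $v\in\An(w)\cup\overline{A-v-w}$, so $w\notin\An(v)$. Thus $w$ is terminal in $A$. If $w,v$ are not linked, the exchange leaves $M_\sigma$ unchanged, by \eqref{eq:order}. If they are linked, Lemma~\ref{lem:elim} gives
\[
N_{A-v}(w)=\bigl(N_A(w)\cup N_A(v)\bigr)\setminus\{v,w\}=N_A(v)-w .
\]
So $w\to v$ is covered. By (C) and \eqref{eq:order}, the exchange reverses this link and stays in $\cH$.

When the exchanges stop, either $v$ is terminal, or $v$ and all variables before it lie in $U$. Each variable that $v$ passed is terminal in its new position. So the sorted segment has grown by one.
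\end{proof}

For sorted $\sigma$ with $M_\sigma\in\cH$, we need four further facts.

\begin{description}[noitemsep]
\item[(S1)] If $A\supseteq U$ is an initial segment, then $\overline A\cap\Omega=A$. So paths witnessing $\sim_A$ have hidden interiors.
\item[(S2)] Every topological order of $M_\sigma$ with $U$ first is sorted. Indeed, a true directed path from $a\in\Omega\setminus U$ to $b\in\Omega$ avoids $E_0$. Its segments between disclosed variables give links of $M_\sigma$, so $a$ precedes $b$.
\item[(S3)] Let $\Gamma$ be the undirected graph of $M_\sigma$ on $U$. For $A\subseteq U$ we have $\overline A=E_0$. Joining the paths from two parents of $v\in U$ to $v$ shows that these parents are adjacent. So $\sigma$ orders $\Gamma$ perfectly. Any other perfect ordering of $\Gamma$ gives the same adjacencies and colliders, and hence another sorted ordering whose model is in $\cH$.
\item[(S4)] Every disclosed interior vertex $c$ of a path witnessing a link $a\to b$ is a descendant of $b$ in $M_\sigma$. Indeed, $c$ comes after $b$, so $b,c\in U$ by (S1). Follow the path from $c$ toward $b$ to the first disclosed vertex that precedes $c$ in $\sigma$. It is a parent of $c$. Induction on the position of $c$ completes the argument.
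\end{description}

\subsection{Proof of Theorem~\ref{thm:main}: sufficiency of a lever}\label{app:suff}

Assume (a). Take a channel $(E,\pi,p,q)$ with $|E|$ as small as possible, and let $S=E\setminus(\pi\cup\{q\})$.

\paragraph{(a) implies (b).}
Let $Z=S$ and $\Omega=\{x,y,q\}$. By Lemma~\ref{lem:channel}, the unique consistent model is $x\to y\leftarrow q$.

\paragraph{(a) implies (c).}
Let $\Omega=S\cup\{x,q,y\}$. Propose the complete DAG in the order $S,x,q,y$, with the link $x\to q$ removed. It is Markov and explains $(x\perp q\mid S)$. In any rival, $x$ and $q$ are d-separated by $S$ but not by $S\cup\{y\}$. If $y$ had a child in the rival, (M) would evaluate both statements in the same moral graph, which is impossible. So $y$ has no child, and $x,q$ are adjacent in the rival's moral graph only when $y$ is present. Both are therefore parents of $y$.

\paragraph{(a) implies (d).}
Take $m=|S|+2$ readings $z_1,\dots,z_m$ of $q$. Let $\Omega=S\cup\{x,y,z_1,\dots,z_m\}$ and $Z=E_0=\emptyset$. Note that $q$ is hidden. By Lemma~\ref{lem:sort}, every Markov model with the fewest links is equivalent to $M_\sigma$ for some sorted $\sigma$. We show that $M_\sigma$ has a collider $x\to y\leftarrow z_i$.

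Call $u\in S\cup\{x\}$ \emph{special} if $u=x$ or $u$ is a sink of $E$. By minimality of $E$, a special $u\ne x$ is a common child of two consecutive vertices of $\pi$. So it is adjacent to a hidden vertex of $\pi$, and it is not a child of $q$. In particular, no special variable touches $q$. Consider any sorted ordering, a special $u$, and the initial segment $A$ that ends with the later of $u$ and $z_i$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $y\notin A$, then $u$ and $z_i$ are not linked. In $G(\overline A)$, the only neighbor of $z_i$ is $q$, and all neighbors of $q$ are disclosed and differ from $u$.
\item If $S\cup\{x,y\}\subseteq A$, then they are linked. By Lemma~\ref{lem:channel}, $E\subseteq\overline A$. Go from $u$ along $\pi$ to $p$, across the bridge to $q$, and on to $z_i$. The interior of this path is hidden.
\end{enumerate}

Let $\sigma'$ be $\sigma$ with $y$ moved to the end. Since $y$ has no disclosed descendant, $\sigma'$ is sorted. By Lemma~\ref{lem:elim}, the move creates no link between variables other than $y$. Every $z_i$ is linked to $y$ in both models, through the hidden common cause $q$. So the move creates at most $|S|+1<m$ links.

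Suppose the last variable $u$ of $S\cup\{x\}$ comes after $y$ in $\sigma$. Then $u\notin\An(y)$. So a sink of $E$ reached from $u$ by a directed path is neither $p$ nor $q$, and lies in $S\cup\{x\}$. As $\sigma$ is sorted, this sink is $u$, and $u$ is special. By (i) and (ii), the move destroys the $m$ links between $u$ and the readings. This contradicts the choice of $M_\sigma$. Hence $S\cup\{x\}$ precedes $y$. If all readings came after $y$, the same argument with $u=x$ would give a contradiction.

So $S$, $x$ and some $z_i$ precede $y$. Then $z_i\to y$. Also $x\to y$, by way of $\pi$ and the directed path from $p$ to $y$. By (i), $x$ and $z_i$ are not linked. This collider belongs to every equivalent model. \qed

\subsection{Proof of Theorem~\ref{thm:main}: necessity of a lever}\label{app:nec}

Section~\ref{sec:model} showed that each of (b)--(d) implies (e). It remains to show that (e) implies (a).

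We make two reductions. First, both statements depend only on independence relations, and equivalent models stay equivalent when the same readings are added. So we may replace $M_t$ by an equivalent model and assume $x\notin\An(y)$. Second, a reading belongs to no collider, is not an ancestor of another variable, and has one neighbor in any moral graph containing it. So adding readings does not affect the condition of Theorem~\ref{thm:test}, and we may count them as part of $M_t$.

Fix evidence $(\Omega,Z)$ and a class $\cH$ of equivalent parsimonious models, all satisfying $x\Rightarrow y$. Call an ordering \emph{admissible} if it is sorted and its model is in $\cH$.

\begin{definition}[Split]
Let $E$ be ancestral with $y\notin E$. For hidden $p\in E$, let $K(p)$ be its component in the subgraph of $G(E)$ on the hidden variables. A \emph{split} of $E$ is a pair of exits $(p,q)$ such that $p$ is hidden and $q$ does not touch $K(p)$.
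\end{definition}

The members of a split are distinct and nonadjacent in $G(E)$, and they have no hidden common neighbor there. Together with (W), this gives, for a split of a set $E\ni x$,
\begin{equation}\label{eq:split}
W_{pq}\text{ contains neither $x$ nor any hidden variable.}
\end{equation}

\begin{lemma}[Exchange or split]\label{lem:split}
Let $\sigma$ be admissible. Suppose $w\notin U\cup\An(y)$ directly precedes $v\in\An(y)\setminus U$, and let $E=\overline{A_w}$. Then at least one of the following holds.
\begin{enumerate}[label=(\roman*),nosep]
\item Exchanging $w$ and $v$ gives an admissible ordering, whose model differs from $M_\sigma$ at most by reversing $w\to v$.
\item $E$ has a split $(p,q)$ such that $w$ is adjacent to $K(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $w\notin\An(v)$, $w$ is terminal in $A_v$, and the exchanged ordering is sorted. If $w,v$ are not linked, or if $w\to v$ is covered, then (i) holds by (C) and \eqref{eq:order}.

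Suppose $w\to v$ is a link that is not covered. By Lemma~\ref{lem:elim}, every parent of $w$ is a parent of $v$. So $v$ has a parent $r\ne w$ with $r\not\sim_{A_w}w$. Since $v\notin E$, also $y\notin E$. The links $w\to v$ and $r\to v$ are witnessed by paths with hidden interiors in $G(E\cup\An(v))$. By (X), these have initial segments in $G(E)$ that end at exits $p$ and $q$, respectively. As $w\notin\An(y)$, we have $p\ne w$. So $p$ is hidden and $w$ is adjacent to $K(p)$. If $q$ touched $K(p)$, the two segments and $K(p)$ would give $r\sim_{A_w}w$. Hence (ii) holds.
\end{proof}

Now choose the base $E_0$ to be maximal under inclusion, and suppose for contradiction that there is no channel.

If $y\in U$, then by (S3) we can put $y$ first, and $y$ has no parents in some member of $\cH$. This is impossible, so $y\notin E_0$. Let $Y$ be the set of $u\in U$ that are exits of $E_0$ or are joined in $G(E_0)$ to a hidden exit by a path with hidden interior. For admissible $\sigma$, let $D_\sigma$ consist of $x$ and its descendants in $M_\sigma$. Steps 1 and 2 are immediate if $x\notin U$, so in those steps we assume $x\in U$.

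\paragraph{Step 1: $x\notin Y$.}
Suppose $x\in Y$. As $x\notin\An(y)$, it is joined to a hidden exit $p$ by a path with hidden interior. If some exit $q$ did not touch $K(p)$, then \eqref{eq:split} and Lemma~\ref{lem:repair} would give a channel. So every exit of $E_0$ touches $K(p)$.

Let $v$ be a topologically first variable of $\An(y)\setminus E_0$. Its parents are exits of $E_0$. Adding $v$ to an ancestral set that contains $E_0$ but not $v$ creates moral edges only among $v$ and its parents. A passage between two of these parents can be rerouted through $K(p)$, which is hidden. So no separation in the definition of a base changes, and $E_0\cup\{v\}$ is a base. This contradicts maximality.

\paragraph{Step 2: some admissible $\sigma$ has $D_\sigma\cap Y=\emptyset$.}
Starting from the chordal graph $\Gamma$ of (S3), repeatedly delete a simplicial vertex outside $Y$. Let $R$ be the graph that remains. Order $R$ perfectly, and append the deleted vertices in reverse order of deletion. This is a perfect ordering of $\Gamma$. If $x$ was deleted, it comes after all of $Y$, and we are done.

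Otherwise $x$ is not simplicial in $R$, by Step 1. Let $c_1,c_2$ be nonadjacent neighbors of $x$ in $R$, and let $Q$ be a minimal set separating them in $\Gamma$. Then $x\in Q$, and $Q$ is a clique by (D). Again by (D), the component of $c_i$ in $R\setminus Q$ contains a simplicial vertex $y_i$ of $R$. Necessarily $y_i\in Y$.

Let $C_i$ be the component of $y_i$ in $G(E_0)$ with $Q\cup Z$ removed. Two members of $U$ joined in $G(E_0)$ by a path with hidden interior are adjacent in $\Gamma$. Since $Q$ separates $y_1$ from $y_2$ in $\Gamma$, we get $C_1\ne C_2$. Next, use (S3) to put $Q$ first. Then every edge of $\Gamma$ with an endpoint outside $Q$ is witnessed in $G(E_0)$ by a path with interior outside $Q\cup Z$. So $x$ is adjacent to $C_1$.

By the definition of $Y$, $C_1$ contains an exit $p$ and $C_2$ contains an exit $q$. No vertex of $C_1$ touches $q$, and $x\notin W_{pq}$ by (W). Lemma~\ref{lem:repair} gives a channel, a contradiction.

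\paragraph{Step 3: finding a split.}
By (S2) and \eqref{eq:order}, we can move $D_\sigma\setminus U$ to the end of an admissible ordering without changing its model. Consider the admissible orderings with $D_\sigma\cap Y=\emptyset$ and with $D_\sigma\setminus U$ last. This last block contains $y$. Let $v$ be its first variable in $\An(y)$, and note that $v\ne x$. Choose $\sigma$ to minimize $|D_\sigma|$ and, subject to that, the position of $v$.

We claim that $v$ is not first in the block. This is clear if $x\notin U$. If $x\in U$ and $v$ is first, then $v$ has a parent $u\in D_\sigma\cap U$. Follow a path witnessing $u\to v$ up to its first edge outside $G(E_0)$. We arrive at some $b\in E_0$, equal to $u$ or hidden, with a true child $c\in\overline{A_v}\setminus E_0$. Let $v'$ be the first variable of $\sigma$ with $c\in\An(v')$. Then $v'\notin U$, and $v'$ is no later than $v$. A directed path from $c$ to $v'$ is hidden apart from $v'$. So $u\to v'$ is a link and $v'\in D_\sigma\setminus U$, which forces $v'=v$. Thus $c\in\An(y)$, $b$ is an exit of $E_0$, and $u\in Y$. This contradicts $D_\sigma\cap Y=\emptyset$.

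Hence the variable $w$ directly before $v$ lies in $D_\sigma\setminus U$ and not in $\An(y)$. Apply Lemma~\ref{lem:split}. In case (i), any new link points to $w\in D_\sigma$, so $D_\sigma$ does not grow. Either it shrinks, or it is unchanged and $v$ has moved forward within the last block. Both contradict the choice of $\sigma$. So $E=\overline{A_w}$ has a split $(p,q)$ with $w$ adjacent to $K(p)$. Note that $x\in E$.

\paragraph{Step 4: from the split to a channel.}
Take a directed path from $x$ to $w$ in $M_\sigma$, replace each link by a path that witnesses it, and continue through $K(p)$ to $p$. This is a walk in $G(E)$. By (S4), each of its vertices is hidden or lies in $D_\sigma\cap A_w$. We show that it avoids $W_{pq}$. By \eqref{eq:split}, it suffices to consider $u\in D_\sigma\cap A_w$ with $u\ne x$.

Suppose $u\notin U$. Then $u\notin\An(y)$ by the choice of $v$, and $u\notin\An(x)$ because $\sigma$ is sorted. So $u\notin\An(x,p,q)$, and $u\notin W_{pq}$.

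Suppose $u\in U$. Then $x\in U$, so $\An(x,p,q)\subseteq E_0\cup\An(y)$. If $u\in W_{pq}$, then $u$ is adjacent to $p$ in $G(E_0\cup\An(y))$. If this edge is not in $G(E_0)$, then $u$ is an exit of $E_0$ by (X). If it is, then $p$ is a hidden exit of $E_0$ adjacent to $u$. Either way $u\in Y$, which is impossible.

Lemma~\ref{lem:repair} now gives a channel. This contradiction shows that a channel exists, and Lemma~\ref{lem:channel} gives a lever. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Suppose a lever and its controls lie in $\An(x,y)$. By (M), it is also a lever in the subgraph of $M_t$ on $\An(x,y)$. So there is a channel with $E\subseteq\An(x,y)$. As in Appendix~\ref{app:suff}, the disclosure $S\cup\{x,q,y\}$ persuades the pragmatic receiver. The path $\pi$, followed by a directed path from $p$ to $y$, lies in $G(\An(x,y))$ and has a hidden interior. By (M), the disclosure is robust.

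Conversely, let $\Omega$ be a robust disclosure that supports the claim. Use the base $E_0=\emptyset$, so that $U=Y=\emptyset$. Step 3 of Appendix~\ref{app:nec} uses neither the maximality of the base nor the absence of channels. It gives a split $(p,q)$ of an ancestral set containing $x$. This is also a split of the smaller set $E_1=\An(x,p,q)\subseteq\An(x,y)$.

By robustness, $x$ and $y$ are dependent given all other disclosed variables in $\An(x,y)$. So $G(\An(x,y))$ has a path from $x$ to $y$ with hidden interior. By (X), it has an initial segment in $G(E_1)$ that ends at an exit $b$ of $E_1$. Since $x\notin\An(y)$, $b$ is hidden. If $b\in K(p)$, extend the segment through $K(p)$ to $p$. If not, $(b,p)$ is itself a split of $E_1$. In both cases, $x$ is joined to the first member of a split by a path whose other vertices are hidden. By \eqref{eq:split} and Lemma~\ref{lem:repair}, there is a channel inside $E_1$. Lemma~\ref{lem:channel} gives a lever that lies, with its controls, in $\An(x,y)$. \qed

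\section*{References}
\begin{description}[noitemsep,font=\normalfont]
\item Burkovskaya, A. and Starkov, E. (2026). Causal persuasion. arXiv:2604.20664.
\item Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. \emph{Proceedings of UAI}.
\item Chickering, D. M. (2002). Optimal structure identification with greedy search. \emph{Journal of Machine Learning Research}, 3.
\item Chickering, D. M. and Meek, C. (2002). Finding optimal Bayesian networks. \emph{Proceedings of UAI}.
\item Claassen, T. and Heskes, T. (2011). A logical characterization of constraint-based causal discovery. \emph{Proceedings of UAI}.
\item Di Tillio, A., Ottaviani, M. and S{\o}rensen, P. N. (2021). Strategic sample selection. \emph{Econometrica}, 89.
\item Dirac, G. A. (1961). On rigid circuit graphs. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg}, 25.
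\item Eliaz, K., Spiegler, R. and Weiss, Y. (2021). Cheating with models. \emph{American Economic Review: Insights}, 3.
\item Faller, P. M., Vankadara, L. C., Mastakouri, A. A., Locatello, F. and Janzing, D. (2024). Self-compatibility: Evaluating causal discovery without ground truth. \emph{Proceedings of AISTATS}.
\item Ghosh, D., Renooij, S. and Kononova, A. V. (2026). How does Bayesian causal discovery fail? Characterising structural consequences in linear Gaussian networks under latent confounding. arXiv:2607.09449.
\item Haughton, D. (1988). On the choice of a model to fit data from an exponential family. \emph{Annals of Statistics}, 16.
\item Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks}, 20.
\item Mani, S., Spirtes, P. and Cooper, G. F. (2006). A theoretical study of Y structures for causal discovery. \emph{Proceedings of UAI}.
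\item Ramsey, J., Andrews, B. and Spirtes, P. (2025). Efficient latent variable causal discovery: Combining score search and targeted testing. arXiv:2510.04263.
\item Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \emph{Stat}, 7.
\item Schwartzstein, J. and Sunderam, A. (2021). Using models to persuade. \emph{American Economic Review}, 111.
\item Spiegler, R. (2016). Bayesian networks and boundedly rational expectations. \emph{Quarterly Journal of Economics}, 131.
\item Spirtes, P., Meek, C. and Richardson, T. (1995). Causal inference in the presence of latent variables and selection bias. \emph{Proceedings of UAI}.
\item Squires, C., Amaniampong, J. and Uhler, C. (2020). Efficient permutation discovery in causal DAGs. arXiv:2011.03610.
\item van der Zander, B., Textor, J. and Li\'skiewicz, M. (2015). Efficiently finding conditional instruments for causal inference. \emph{Proceedings of IJCAI}.
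\item Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. \emph{Proceedings of UAI}.
\item Zhang, J. and Spirtes, P. (2005). A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. \emph{Proceedings of UAI}.
\end{description}

\end{document}
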